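# A short proof of the nearly absorbing property of self-organizing maps with inner product learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hoshino's theorem on one-dimensional self-organizing maps with inner product learning and nearest-neighbor updating. The theorem assumes that the node values are unit vectors, that the winning node is unique, that values two nodes apart have nonnegative inner product, and that the input has nonnegative inner product with the values one and two nodes away from the winner. It states that an obtuse angle formed at a node by three consecutive values remains obtuse after one update, unless that node is at distance two from the winner. Our proof rests on a single identity, which writes a difference of old values in terms of the new values. It gives the strict and non-strict forms of the theorem together.

2020 *Mathematics Subject Classification.* 68T05.

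*Key words and phrases.* Self-organizing maps, inner product learning, nearly absorbing state, radial projection.

## 1. The self-organizing map model with inner product learning

Kohonen's self-organizing map [8] adjusts an array of vectors to a sequence of inputs. A basic question is whether the array, once ordered, stays ordered. For scalar inputs and updating by convex combinations, the monotone states form an absorbing class; see [1] and the survey [2]. A weaker requirement is that each update preserve a local condition at all but a few nodes, and a class of states with this property is called *nearly absorbing*. Hoshino found such classes for convex combination learning in [5] and for inner product learning in [7]. The purpose of this paper is to simplify the proof of the main result of the latter paper, [7, Theorem 3.1].

We use the model of [7], which has four components.

(i) The *nodes* are the elements of $I=\{1,2,\dots,N\}$. The distance between $i$ and $j$ is $|i-j|$.

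(ii) The *values* lie in a real inner product space $H$. A state of the array is a *model function* $m:I\to H$.

(iii) An *input* is a vector $x\in H$. A node that maximizes $\langle m(k),x\rangle$ over $k\in I$ is called a *winner*.

(iv) The *learning process* has a rate $\alpha>0$. The input $x$ changes $m$ into the model function $m'$ given by

$$
m'(k)=\begin{cases}\dfrac{m(k)+\alpha x}{\|m(k)+\alpha x\|}, & \text{if $k$ is within distance $1$ of a winner and } m(k)+\alpha x\neq0,\\[2mm] m(k), & \text{otherwise.}\end{cases} \tag{1.1}
$$

For an interior node $i$, that is, for $2\le i\le N-1$, put

$$
\Phi_m(i)=\langle m(i-1)-m(i),\ m(i+1)-m(i)\rangle .
$$

The local condition to be preserved is $\Phi_m(i)<0$. It says that the polygonal line through the values has an obtuse or straight angle at $m(i)$.

This model was also considered in the earlier reports [6, 9]. We have seen only their opening parts, and the only proof of the theorem known to us is that of [7]. There the new quantity $\Phi_{m'}(i)$ is expanded in terms of the old values. This produces remainders involving reciprocals of norms, whose signs are found by lengthy rearrangements, separately for the winner and for its neighbors. We expand in the opposite direction and write the old values in terms of the new ones, by identity (2.2) below. The extra terms are then nonnegative as they stand. Moreover, the estimate at the winner supplies the main step of the estimate at its neighbors.

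From [7] we retain the elementary observation (2.1) and the division into cases according to the position of the winner. Splitting a difference of vectors into a chord and a radial part, as in (2.2), is a classical device, familiar from the Dunkl–Williams inequality [4]. The special case $u=v$ of Theorem 2.1 is an instance of the well-known nonexpansiveness of the radial projection onto a ball in an inner product space; see [3]. No result of these papers is assumed in our proofs.

**Numerical example 1.** The theorem makes an exception of the nodes at distance two from the winner, and this cannot be avoided. Let $N=4$, $H=\mathbb R^3$, $\alpha=1$, and

$$
x=m(1)=(1,0,0),\quad m(2)=\tfrac1{25}(7,24,0),\quad m(3)=\tfrac15(0,4,3),\quad m(4)=\tfrac15(3,0,4).
$$

These are unit vectors with nonnegative coordinates, and node $1$ is the only winner. Hence all assumptions of Theorem 3.1 below hold. The only value that changes is that of node $2$, which becomes $m'(2)=\frac15(4,3,0)$. We find

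$$
\Phi_m(2)=-\tfrac6{125},\quad \Phi_{m'}(2)=-\tfrac7{25},\qquad \Phi_m(3)=-\tfrac2{25},\quad \Phi_{m'}(3)=\tfrac{13}{25}.
$$

The condition is kept at node $2$ and lost at node $3$. □

## 2. Local comparison of values before and after learning

Fix $\alpha>0$ and $x\in H$. For a unit vector $v$, write

$$
\rho_v=\|v+\alpha x\|,\qquad \hat v=\frac{v+\alpha x}{\rho_v}\quad(\text{when }\rho_v>0).
$$

Since

$$
\rho_v^2=1+2\alpha\langle v,x\rangle+\alpha^2\|x\|^2, \tag{2.1}
$$

the number $\rho_v$ increases with $\langle v,x\rangle$, and $\rho_v\ge1$ whenever $\langle v,x\rangle\ge0$.

Let $v,w$ be unit vectors with $\langle v,x\rangle\le\langle w,x\rangle$ and $\rho_v>0$. In the application, $w$ is the value of the winner. By (2.1) we have $\rho_w\ge\rho_v>0$. The input cancels in $\rho_w\hat w-\rho_v\hat v=w-v$, and therefore

$$
w-v=\rho_v(\hat w-\hat v)+\delta_v\hat w,\qquad\text{where }\delta_v=\rho_w-\rho_v\ge0. \tag{2.2}
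$$

Both theorems of this section come from this identity. The first concerns the angle at the winner.

**Theorem 2.1.** *Let $u,v,w$ be unit vectors, not necessarily distinct, such that $\langle u,x\rangle\le\langle w,x\rangle$, $\langle v,x\rangle\le\langle w,x\rangle$ and $\rho_u,\rho_v>0$. Then*

$$
\langle w-u,\ w-v\rangle\ \ge\ \rho_u\rho_v\,\langle \hat w-\hat u,\ \hat w-\hat v\rangle. \tag{2.3}
$$

*Proof.* Write (2.2) for $u$ and for $v$, and take the inner product:

$$
\langle w-u,w-v\rangle=\rho_u\rho_v\langle \hat w-\hat u,\hat w-\hat v\rangle+\rho_u\delta_v\big(1-\langle\hat u,\hat w\rangle\big)+\rho_v\delta_u\big(1-\langle\hat v,\hat w\rangle\big)+\delta_u\delta_v .
$$

The last three terms are nonnegative, because $\hat u,\hat v,\hat w$ are unit vectors. □

The second theorem concerns the angle at either neighbor of the winner. Here the third value $z$ does not move.

**Theorem 2.2.** *Let $v,w$ be unit vectors and let $z\in H$. If $\langle v,x\rangle\le\langle w,x\rangle$, $\rho_v\ge1$ and $\langle w+\alpha x,z\rangle\ge0$, then*

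$$
\langle w-v,\ z-v\rangle\ \ge\ \rho_v\,\langle \hat w-\hat v,\ z-\hat v\rangle. \tag{2.4}
$$

*Proof.* Identity (2.2) and $\langle\hat w,z\rangle\ge0$ give $\langle w-v,z\rangle\ge\rho_v\langle\hat w-\hat v,z\rangle$. Inequality (2.3) with $u=v$, together with $\rho_v^2\ge\rho_v$, gives $\|w-v\|^2\ge\rho_v\|\hat w-\hat v\|^2$. Since $v,w,\hat v,\hat w$ are unit vectors,

$$
\begin{aligned}
\langle w-v,z-v\rangle&=\langle w-v,z\rangle+\tfrac12\|w-v\|^2\\
&\ge\rho_v\Big(\langle\hat w-\hat v,z\rangle+\tfrac12\|\hat w-\hat v\|^2\Big)=\rho_v\langle\hat w-\hat v,z-\hat v\rangle. \qquad\square
\end{aligned}
$$

With $w$ taken to be the value of the winner, Theorem 2.1 implies [7, Theorem 2.1], and Theorem 2.2 implies both [7, Theorem 2.2] and [7, Theorem 2.3]. Thus the local results of [7] are also recovered under their original assumptions.

## 3. The nearly absorbing property on the whole node array

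We now apply the two inequalities along the array. The assumptions below are those of [7, Theorem 3.1], and the last sentence of the statement is its conclusion, in both the strict and the non-strict form.

**Theorem 3.1.** *In the model (i)–(iv) of Section 1, let $m$ be a model function and let $x$ be an input with a unique winner $j^*$. Assume that*

$$
\|m(k)\|=1,\qquad k=1,\dots,N, \tag{3.1}
$$

$$
\langle m(k),m(k+2)\rangle\ge0,\qquad k=1,\dots,N-2, \tag{3.2}
$$

$$
\langle m(k),x\rangle\ge0,\qquad k\in I\cap\{j^*\pm1,\ j^*\pm2\}. \tag{3.3}
$$

*Let $m'$ be given by (1.1). Then for every interior node $i$ with $|i-j^*|\ne2$ there is a number $\lambda\ge1$ such that*

$$
\Phi_m(i)\ \ge\ \lambda\,\Phi_{m'}(i). \tag{3.4}
$$

*In particular, for these nodes, $\Phi_m(i)<0$ implies $\Phi_{m'}(i)<0$, and $\Phi_m(i)\le0$ implies $\Phi_{m'}(i)\le0$.*

*Proof.* Put $w=m(j^*)$. By (2.1) and (3.3), the value $v$ of each neighbor of $j^*$ satisfies $1\le\rho_v\le\rho_w$. Hence (1.1) replaces $w$ by $\hat w$ and each such $v$ by $\hat v$, and it leaves the other nodes unchanged.

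(i) If $i=j^*$, apply Theorem 2.1 with $u=m(i-1)$ and $v=m(i+1)$. This gives (3.4) with $\lambda=\rho_u\rho_v$.

(ii) If $i=j^*\pm1$, put $v=m(i)$ and $z=m(j^*\pm2)=m'(j^*\pm2)$, with the same choice of sign. By (3.2) and (3.3), we have $\langle w+\alpha x,z\rangle\ge0$. Theorem 2.2 gives (3.4) with $\lambda=\rho_v$.

(iii) If $|i-j^*|\ge3$, none of the nodes $i-1,i,i+1$ is updated, so (3.4) holds with $\lambda=1$. □

## References

[1] M. Cottrell and J.-C. Fort, *Étude d'un processus d'auto-organisation*, Ann. Inst. H. Poincaré **23** (1987), 1–20 (in French).

[2] M. Cottrell, J.-C. Fort and G. Pagès, *Theoretical aspects of the SOM algorithm*, Neurocomputing **21** (1998), 119–138; arXiv:0704.1696.

[3] D. G. de Figueiredo and L. A. Karlovitz, *On the radial projection in normed spaces*, Bull. Amer. Math. Soc. **73** (1967), 364–368.

[4] C. F. Dunkl and K. S. Williams, *A simple norm inequality*, Amer. Math. Monthly **71** (1964), 53–54.

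[5] M. Hoshino, *On states with absorbing tendencies in self-organizing maps with inputs in an inner product space*, J. Nonlinear Anal. Optim. **2** (2011), 223–231.

[6] M. Hoshino, *On dot product type learning and closed class of states in SOM*, RIMS Kôkyûroku **2240** (2023), 162–168 (in Japanese).

[7] M. Hoshino, *On class of nearly absorbing states in self-organizing maps with inner product learning maps*, Linear Nonlinear Anal. **10** (2024), 111–121.

[8] T. Kohonen, *Self-Organizing Maps*, 3rd ed., Springer, 2001.

[9] M. Hoshino and H. Takahashi, *On a closed set of states in a self-organizing map with inner product learning*, RIMS Kôkyûroku **2214** (2022), 199ff. (in Japanese).
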